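# A Short Proof of the Optimal Rates of Convergence for Nonparametric Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded density $f$ with Hölder smoothness $k$ is observed through $n$ copies of $Y=X+\varepsilon$. The error has a known characteristic function $\phi_\varepsilon$ without zeros. Fan's theorem gives the minimax rate for estimating $f^{(l)}(x_0)$, $0\le l<k$. The rate is $(\log n)^{-(k-l)/\beta}$ if $-\log|\phi_\varepsilon(t)|\asymp|t|^\beta$ at infinity and $\varepsilon$ has a moment of some positive order. It is $n^{-(k-l)/(2k+2\beta+1)}$ if $|\phi_\varepsilon(t)|\asymp|t|^{-\beta}$ and $\phi_\varepsilon'(t)=O(|t|^{-\beta-1})$. We give a short proof in which both lower bounds come from one inequality, valid for every error distribution. The least favorable pair is built from the error itself. Its likelihood ratio is then controlled by the triangle inequality, and no tails have to be compared. The same inequality gives Fan's lower bounds for the distribution function.

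*KEY WORDS:* Deconvolution; minimax risk; two-point method; kernel estimation; smoothness of error.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ and $\varepsilon$ are independent. The law $G$ of $\varepsilon$ is known. The density $f$ of $X$, with distribution function $F$, is unknown. Fix an integer $m\ge0$, a number $0\le\alpha<1$ and constants $A,B>0$. Put $k=m+\alpha$, and let

$$\mathcal C=\{\text{densities } f:\ f\le A,\ [f]\le B\},\qquad [f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}. \tag{1.2}$$

For $0\le l<k$, a *functional of order $l$* is $T(f)=\sum_{j=0}^l a_jf^{(j)}(x_0)$ with $a_l\neq0$. The *functionals of order $-1$* are $F(x_0)$ and $F(x_0)-F(x_1)$, where $x_1<x_0$. The minimax risk is

$$R_n=\inf_{\hat T}\ \sup_{f\in\mathcal C}\ \{E_f(\hat T-T(f))^2\}^{1/2}.$$

We write $\phi_w(t)=\int e^{itx}w(x)\,dx$ and $w_h(x)=h^{-1}w(x/h)$. The letters $c,C$ denote positive constants, which may change from line to line and do not depend on $n$, $h$ or $f$.

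Two kinds of error are considered. The bounds on $\phi_\varepsilon$ are required only for large $|t|$. For *supersmooth* errors, with $\beta,\gamma>0$ and $\beta_0$ real, the conditions are:

**S1)** $|\phi_\varepsilon(t)|\ge c|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$.

**S2)** $|\phi_\varepsilon(t)|\le C\exp(-c|t|^\beta)$, and $E|\varepsilon|^s<\infty$ for some $s>0$.

For *ordinary smooth* errors, with $\beta\ge0$, they are:

**O1)** $|\phi_\varepsilon(t)|\ge c|t|^{-\beta}$.

**O2)** $|\phi_\varepsilon(t)|+|t\phi_\varepsilon'(t)|\le C|t|^{-\beta}$.

We prove that, if $\phi_\varepsilon$ has no zeros and $T$ has order $0\le l<k$, then

$$R_n\asymp\begin{cases}(\log n)^{-(k-l)/\beta}&\text{under S1) and S2)},\\[2pt] n^{-(k-l)/(2k+2\beta+1)}&\text{under O1) and O2)}.\end{cases} \tag{1.3}$$

This is the main theorem of Fan (1988, 1991), who assumed somewhat more. Carroll and Hall (1988) had treated normal errors. References to Fan's numbered statements are to the 1988 report. One side assertion of that report is false as printed, and Remark 4 corrects it.

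The difficulty in (1.3) is the lower bound. One perturbs a base density $f_0$ by a function $w$ and must bound $\int(w*G)^2/(f_0*G)$. Fan fixes a heavy-tailed $f_0$, bounds the tail of the denominator from below, and bounds the tail of the numerator from above. The two are then matched by a separate calculation for each kind of error. Dedecker and Michel (2013) follow this route for supersmooth errors.

The shortest alternative we know takes a Cauchy $f_0$ and applies Parseval's identity with the weight $1+y^2$; see Hall and Meister (2007), Meister (2009) and Lounici and Nickl (2011). In the supersmooth case it needs $\phi_\varepsilon'$ to exist and decay exponentially. It therefore does not give Fan's theorem in full (Section 4).

We choose the base density *after* the perturbation, and put its mass where the perturbation lands once the error has been added. The quotient $|w*G|/(f_0*G)$ is then small everywhere, whatever $G$ may be. The error enters only through one $L^1$ norm, which takes a few lines to bound under either S2) or O2).

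We have not found this choice of base density, or the resulting Theorem 3, in the literature. The other ingredients are known. The two-point method is Le Cam's (1973), and the use of a perturbation with frequencies in a band is Fan's. The estimator is that of Stefanski and Carroll (1990), and its analysis by Plancherel's identity is standard (Meister, 2009).

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 compares the argument with earlier ones. All proofs are in Section 5.

## 2. Kernel density estimators

Call a real function $K$ a *kernel of order $r$* if $\int(1+|x|^r)|K|<\infty$, $\int K=1$, and $\int x^jK=0$ for all integers $1\le j<r$. Define

$$\hat f_n(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{it(Y_j-x)}\,\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\,dt. \tag{2.1}$$

**Theorem 1.** *Suppose that $\phi_\varepsilon$ has no zeros, that $T$ has order $0\le l<k$, and that $K$ has order $k$.*

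*(i) If S1) holds, $\phi_K$ vanishes outside $[-1,1]$, and $h=(\frac\gamma4\log n)^{-1/\beta}$, then*

$$\sup_{f\in\mathcal C}E_f\big(T(\hat f_n)-T(f)\big)^2=O\big((\log n)^{-2(k-l)/\beta}\big).$$

*(ii) If O1) holds, $(1+|t|)^{\beta+l}\phi_K(t)$ is bounded and integrable, and $h\asymp n^{-1/(2k+2\beta+1)}$, then*

$$\sup_{f\in\mathcal C}E_f\big(T(\hat f_n)-T(f)\big)^2=O\big(n^{-2(k-l)/(2k+2\beta+1)}\big).$$

**Remark 1.** Any even, real, infinitely differentiable $\phi_K$ that equals 1 near the origin and vanishes outside $[-1,1]$ meets all the kernel conditions.

Fan's kernels are also covered. His condition A2) gives $K(x)=O(|x|^{-m-2})$, and A3) gives the vanishing moments. His G2) makes the derivative of $|t|^{\beta+l}\phi_K(t)$ integrable on $|t|\ge1$, so this function is bounded. Under his G1), its integrability says only that the integral defining $\hat f_n^{(l)}$ converges absolutely. Thus Theorem 1 contains his Theorems 1 and 2 and the upper bounds of his Remark 2.

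For the distribution function, let $\mathcal C'$ consist of those $f\in\mathcal C$ with $F(-j)\le D(\log j)^{-(m+2)/\beta}$ for all integers $j\ge2$. The next result is Fan's Theorem 3.

**Theorem 2.** *Suppose that $\phi_\varepsilon$ has no zeros and satisfies S1). Take $K$ and $h$ as in Theorem 1(i), with $K$ of order $k+1$. Put $M=\lceil n^{1/3}\rceil$ and $\hat F_n(x_0)=\int_{-M}^{x_0}\hat f_n$. Then*

$$\sup_{f\in\mathcal C'}E_f\big(\hat F_n(x_0)-F(x_0)\big)^2=O\big((\log n)^{-2(k+1)/\beta}\big).$$

## 3. Lower bounds

Fix an infinitely differentiable $\chi\ge0$ supported in $[1,2]$, scaled so that

$$H(x)=\int\chi(t)\cos(tx+\pi/4)\,dt$$

has $\|H\|_1=1$. Then $H$ is a real Schwartz function, and $\phi_H$ is supported in $1\le|t|\le2$. In particular $\int H=0$. Define

$$\rho(h)=\|H_h*G\|_1\le1. \tag{3.1}$$

This is the fraction of an oscillation at scale $h$ that survives the error. Norms of this type are the ones used to define Besov spaces.

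We shall perturb by a local average of $H_h$, so the observed density is perturbed by a local average of $H_h*G$. The base density must dominate the first, so that the perturbed functions are densities. After convolution with $G$ it should dominate the second, so that the likelihood ratio is near 1. We give half of the mass to each task:

$$f_0=p*\frac12\left(|H_h|+\frac{|H_h*G|}{\rho(h)}\right), \tag{3.2}$$

where $p$ is a fixed normal density. This leads to the following bound.

**Theorem 3.** *Let $G$ be any probability distribution, and let $T$ have order $-1\le l<k$. There are constants $c,C,h_0>0$ such that, for all $n\ge1$, $0<h\le h_0$, $0<\tau\le ch^k$ and every estimator $\hat T$,*

$$\sup_{f\in\mathcal C}P_f\big\{|\hat T-T(f)|\ge c\tau h^{-l}\big\}\ \ge\ \tfrac14\big(1-C\tau^2h\rho(h)^2\big)_+^{2n}. \tag{3.3}$$

*Consequently, for some $c'>0$ and all such $n$ and $h$,*

$$R_n\ge c'h^{-l}\min\left\{h^k,\ \frac1{\rho(h)\sqrt{nh}}\right\}. \tag{3.4}$$

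Inequality (3.4) is the usual lower bound for direct observations, with $n$ replaced by $n\rho(h)^2$. Bounding $\rho$ gives the rates.

**Theorem 4.** *Let $T$ have order $-1\le l<k$, and consider the assertion*

$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{f\in\mathcal C}P_f\big\{|\hat T-T(f)|\ge\lambda r_n\big\}>0. \tag{3.5}$$

*(i) Under S2), it holds with $r_n=(\log n)^{-(k-l)/\beta}$ for some $\lambda>0$. Here $\mathcal C$ may be replaced by $\mathcal C'$ if $D$ is large enough.*

*(ii) Under O2), it holds with $r_n=n^{-(k-l)/(2k+2\beta+1)}$ for every $\lambda>0$.*

*(iii) For any $G$, it holds with $r_n=n^{-1/2}$ for every $\lambda>0$.*

*In each case $R_n\ge cr_n$ for large $n$.*

Theorems 1 and 4 together give (1.3).

**Remark 2.** For supersmooth errors, Fan assumes $|\phi_\varepsilon(t)|\le C|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ for large $|t|$, and

$$P\{|\varepsilon-x|\le|x|^{\alpha_0}\}=O\big(|x|^{-(a+1-\alpha_0)}\big)\quad(|x|\to\infty) \tag{3.6}$$

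for some $0\le\alpha_0<1$ and $a>1/2$. The set $R\le|x|\le2R$ is covered by $O(R^{1-\alpha_0})$ such intervals, so it has probability $O(R^{-a})$. Summing over dyadic $R$ gives $E|\varepsilon|^{1/2}<\infty$. Hence S2) holds.

**Remark 3.** For ordinary smooth errors, Fan assumes that $t^\beta\phi_\varepsilon(t)$ and $t^{\beta+1}\phi_\varepsilon'(t)$ converge as $t\to\infty$. This implies O2), and his further condition on $\phi_\varepsilon''$ is not needed. Adding a constant to $\varepsilon$ changes neither $\rho$ nor the estimation problem. Thus Theorem 4 gives the rates in his Theorems 5 and 6 (take $l\ge0$) and in his Theorems 7 and 8 (take $l=-1$), including the versions for linear combinations and for intervals.

**Remark 4.** Suppose that some estimator has $\sup_fP_f\{|\hat T-T(f)|>d_n\}\to0$. Then (3.5) forces $d_n/r_n\to\infty$ in cases (ii) and (iii), and $\liminf d_n/r_n>0$ in case (i). Display (3.11) of the report asserts $d_n/r_n\to\infty$ in case (i) too, but this is false. With normal errors, for example, the proof of Theorem 1(i) gives bias $O(r_n)$ and variance $o(r_n^2)$. So a large constant multiple of $r_n$ is an admissible $d_n$.

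## 4. Discussion

The upper and lower bounds have the same form. Let $\mu(h)=\min_{|t|\le1/h}|\phi_\varepsilon(t)|$. For $l\ge0$ and $h\le1$, the proof of Theorem 1 with the kernel of Remark 1 gives

$$R_n\le Ch^{-l}\max\left\{h^k,\ \frac1{\mu(h)\sqrt{nh}}\right\},$$

to be compared with (3.4). The rates in (1.3) result because $\mu$ and $\rho$ decay in the same way. We do not claim that the two bounds match for every $G$.

The following example shows why the Parseval argument does not give all of Fan's theorem. Let $\varepsilon=Z+\xi$, where $Z$ is standard normal and $\xi$ is independent of $Z$. Let $\xi=0$ with probability $2/3$, and share the remaining mass among the points $\pm2^j$, $j\ge1$, in proportion to $2^{-3j/4}$. Then

$$\tfrac13e^{-t^2/2}\le\phi_\varepsilon(t)\le e^{-t^2/2},\qquad P\{|\varepsilon|>R\}=O(R^{-3/4}).$$

So (3.6) holds with $\alpha_0=0.9$ and $a=0.6$, and Fan's hypotheses are met. But $\phi_\varepsilon$ is nowhere differentiable, since $\sum_j b^j\cos(2^jt)$ is nowhere differentiable for $1/2\le b<1$ (Hardy, 1916).

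The simplification therefore concerns the theorem as a whole. For ordinary smooth errors alone, the Parseval argument is about as short as ours, and it needs only $|\phi_\varepsilon|+|\phi_\varepsilon'|=O(|t|^{-\beta})$. Completing it to the full theorem by the earlier methods requires a second construction, with Fan's two tail lemmas and a second divergence calculation. Here one construction and one inequality, (5.5), serve for both kinds of error and for all the functionals.

Like the report, we give no upper bound for $F(x_0)$ under ordinary smooth errors. For that problem over Sobolev classes, see Dattner, Goldenshluger and Juditsky (2011).

## 5. Proofs

Since $\mathcal C$ is translation invariant, we take $x_0=0$, except in the proof of Theorem 2.

### Proof of Theorem 1

It suffices to treat $T(f)=f^{(l)}(0)$, since lower derivatives obey the same bounds. The estimator is the average of the $L(Y_j)$, where

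$$L(y)=\frac1{2\pi}\int e^{ity}\psi(t)\,dt,\qquad \psi(t)=(-it)^l\,\frac{\phi_K(ht)}{\phi_\varepsilon(t)}.$$

The density of $Y$ is at most $A$. By Plancherel's identity, the variance is therefore at most

$$\frac An\int|L|^2=\frac A{2\pi n}\int|\psi|^2. \tag{5.1}$$

By Fubini's theorem and Fourier inversion, the mean is

$$(f*K_h)^{(l)}(0)=\int f^{(l)}(-hx)K(x)\,dx.$$

The function $f^{(l)}(x)$ differs by at most $C|x|^{k-l}$ from its Taylor polynomial at 0 of the largest degree less than $k-l$. (If $\alpha=0$, this uses $|f^{(m)}|\le B$. Indeed, $f^{(m)}$ oscillates by at most $B$, and it cannot stay away from zero because $f$ is a bounded density.) The nonconstant terms of the polynomial integrate to zero against $K$, so

$$|\text{bias}|\le Ch^{k-l}. \tag{5.2}$$

Recall that $\phi_\varepsilon$ is continuous and has no zeros. In case (i), $|\phi_\varepsilon(t)|\ge ch^{|\beta_0|}n^{-1/4}$ for $|t|\le1/h$. So (5.1) is at most $n^{-1/2}$ times a power of $\log n$. In case (ii), $|\phi_\varepsilon(t)|\ge c(1+|t|)^{-\beta}$ for all $t$. So (5.1) is at most $Cn^{-1}h^{-2\beta-2l-1}\le Ch^{2(k-l)}$. In both cases the mean square error is $O(h^{2(k-l)})$. ∎

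### Proof of Theorem 2

The bound (5.1) applies with

$$\psi(t)=\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\int_{-M}^{x_0}e^{-itx}\,dx.$$

By Plancherel's identity, $\int|\psi|^2\le CM\mu(h)^{-2}$. So the variance is at most $n^{-1/6}$ times a power of $\log n$.

The mean is $(F*K_h)(x_0)-(F*K_h)(-M)$. The argument for (5.2), applied to $F$ at an arbitrary point, gives $|F*K_h-F|\le Ch^{k+1}$ everywhere. The bias is thus at most $Ch^{k+1}+F(-M)$. This is $O(h^{k+1})$ on $\mathcal C'$, because $m+2\ge k+1$. ∎

### Proof of Theorem 3

Let $p$ be a centered normal density with variance so large that $p\le A/2$ and $[p]\le B/2$. Both $p$ and $q=p*G$ are continuous and positive. So there is a constant $C_1$ such that, for all $h\le1$, the indicator $I$ of $[-h/2,h/2]$ satisfies

$$I\le C_1p,\qquad I\le C_1q. \tag{5.3}$$

Write $v=H_h*G$ and $\rho=\|v\|_1$. Take $f_0$ from (3.2), using any density in place of $|v|/\rho$ if $\rho=0$. Put

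$$w=\tau\,I*H_h,\qquad f_\pm=f_0\pm w.$$

*Step 1. The pair lies in $\mathcal C$ and is separated by $T$.* We have $w(x)=\tau W(x/h)$, where

$$W(x)=\int\chi(t)\,\frac{\sin(t/2)}{t/2}\,\cos(tx+\pi/4)\,dt.$$

Hence $\int w=0$ and $[w]=\tau h^{-k}[W]$. By (5.3),

$$|w|\le C_1\tau\,p*|H_h|\le2C_1\tau f_0. \tag{5.4}$$

If $\tau\le ch^k$ with $c$ small, then $|w|\le f_0$ and $[w]\le B/2$. Since $f_0$ is a mixture of translates of $p$, we also have $f_0\le A/2$ and $[f_0]\le B/2$. Thus $f_\pm\in\mathcal C$.

Write $W^{(-1)}(x)=\int_{-\infty}^xW$. For every integer $j\ge-1$,

$$W^{(j)}(0)=\cos\Big(\frac\pi4+\frac{j\pi}2\Big)\int t^j\chi(t)\,\frac{\sin(t/2)}{t/2}\,dt\ne0.$$

Moreover $w^{(j)}(0)=\tau h^{-j}W^{(j)}(0)$, and $W^{(-1)}(x_1/h)\to0$ as $h\to0$ if $x_1<0$. It follows that $|T(w)|\ge c\tau h^{-l}$ for all $h\le h_0$, for some $h_0\le1$.

*Step 2. The observed densities are close.* They are $g\pm u$, where $g=f_0*G$ and $u=\tau I*v$. By (3.2), $q*|v|\le2\rho g$. So the second half of (5.3) gives, just as in (5.4),

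$$|u|\le C_1\tau\,q*|v|\le2C_1\tau\rho\,g.$$

Also $\|u\|_1\le\tau\|I\|_1\|v\|_1=\tau h\rho$. Multiplying these two bounds,

$$\int\frac{u^2}g\le2C_1\tau^2h\rho^2. \tag{5.5}$$

*Step 3. Le Cam's argument.* Since $|u|\le g$, and $\sqrt{1-x}\ge1-x$ on $[0,1]$,

$$\int\sqrt{(g+u)(g-u)}\ \ge\ 1-\int\frac{u^2}g\ \ge\ 1-2C_1\tau^2h\rho^2.$$

Let $S$ be the event $|\hat T-T(f_+)|\ge|T(w)|$. Outside $S$ we have $|\hat T-T(f_-)|\ge|T(w)|$. The $n$th power of the integral on the left is the corresponding integral for the two joint densities of the sample. Split that integral over $S$ and $S^c$, and apply the Cauchy–Schwarz inequality to each part:

$$\big(1-2C_1\tau^2h\rho^2\big)_+^n\le P_{f_+}(S)^{1/2}+P_{f_-}(S^c)^{1/2}.$$

This proves (3.3).

For (3.4), let $\tau$ be a small constant multiple of the minimum in (3.4). The right side of (3.3) is then at least $\frac14(1-\frac1{4n})^{2n}\ge\frac18$, and Markov's inequality applies. ∎

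It remains to bound $\rho$.

**Lemma 5.1.** *For small $h$, O2) implies $\rho(h)\le Ch^\beta$, and S2) implies $\rho(h)\le C\exp(-c_1h^{-\beta})$ for some $c_1>0$.*

**Proof.** By a change of scale, $\rho(h)=\|V\|_1$, where

$$V(y)=E\,H(y-\varepsilon/h),\qquad \phi_V(t)=\phi_H(t)\,\phi_\varepsilon(t/h).$$

The function $\phi_V$ is supported in $1\le|t|\le2$.

Under O2), both $\phi_V$ and $\phi_V'$ are uniformly $O(h^\beta)$. The Cauchy–Schwarz inequality and Plancherel's identity give a form of the inequality of Carlson (1934):

$$\|V\|_1^2\le\pi\int(1+y^2)V^2\,dy=\frac12\int\big(|\phi_V|^2+|\phi_V'|^2\big)\,dt\le Ch^{2\beta}.$$

Under S2), Fourier inversion gives $|V|\le C\exp(-ch^{-\beta})$. We may assume $s\le1$, and then

$$\int|y|^s|V|\,dy\le\int|y|^s|H|\,dy+E|\varepsilon/h|^s\le Ch^{-s}.$$

Splitting $\int|V|$ at $|y|=R$ gives

$$\|V\|_1\le CR\exp(-ch^{-\beta})+C(hR)^{-s}.$$

Take $R=\exp(ch^{-\beta}/2)$. ∎

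### Proof of Theorem 4

We apply (3.3), using Lemma 5.1 in parts (i) and (ii).

(i) Take $h=(c_1^{-1}\log n)^{-1/\beta}$ and $\tau=ch^k$. Then $\rho(h)\le C/n$, so the right side of (3.3) tends to $1/4$. Also $\tau h^{-l}$ is a constant multiple of $r_n$.

For the class $\mathcal C'$, use $f_0=p*|H_h|$ instead. Steps 1 and 3 apply as before, and Step 2 is replaced by $\int u^2/g\le\|u\|_1\le\tau h\rho=o(1/n)$. The densities $f_\pm\le2f_0$ now have first absolute moments bounded uniformly in $n$, also after translation to any fixed $x_0$. By Markov's inequality they lie in $\mathcal C'$ when $D$ is large.

(ii) For any fixed $\delta>0$, take $h=\delta n^{-1/(2k+2\beta+1)}$ and $\tau=ch^k$. Then $\tau^2h\rho(h)^2=O(1/n)$, so the right side of (3.3) stays away from zero. Also $\tau h^{-l}=c\delta^{k-l}r_n$, and $\delta$ may be as large as we wish.

(iii) Take $h=h_0$ and $\tau=\delta n^{-1/2}$ with $\delta>0$ arbitrary, and use $\rho\le1$.

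In each case the bound on $R_n$ follows from (3.5) by Markov's inequality. ∎
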